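# A short convergence proof for proximal-like contraction methods by comparing two quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liao and Wang described a class of methods for monotone variational inequalities in $R^n$ by means of an *effective quadruplet*. Their main theorem states that the three associated primary methods converge when the mapping is continuous, a solution exists, the proximal parameters stay in a compact interval of positive numbers, and two limit conditions hold. We give a shorter, self-contained proof of the full theorem. A quadratic function is attached to each of the two search directions. Three of the conditions defining the quadruplet then become the three links of a chain of inequalities, and each primary method minimizes one of the quadratics. The contraction property follows in one line, with no descent lemma and no separate computation for the projected steps. The same argument covers the general and extended contraction methods and sharpens the comparison between the directions.

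**Keywords.** Variational inequality, contraction methods, extragradient method, Fejér monotonicity.

## 1 Introduction

Consider a nonempty closed convex set $\Omega\subset R^n$ and a continuous mapping $F:R^n\to R^n$. The variational inequality with these data asks for a point $u^*\in\Omega$ satisfying

$$\mathrm{VI}(\Omega,F)\qquad (w-u^*)^TF(u^*)\ge 0,\qquad \forall\, w\in\Omega. \tag{1.1}$$

It is called monotone if $(w-w')^T(F(w)-F(w'))\ge0$ for all $w,w'\in\Omega$. For a symmetric positive definite matrix $G$, write $\|w\|_G^2=w^TGw$, and let $P_{C,G}$ be the projection onto a closed convex set $C$ in this norm. The subscript $G$ is omitted when $G=I$. The first-order optimality condition for the projection reads

$$x=P_\Omega[x-a]\quad\Longleftrightarrow\quad x\in\Omega\ \text{ and }\ (w-x)^Ta\ge0,\quad\forall\, w\in\Omega. \tag{1.2}$$

The proximal point algorithm [14] moves from $u^k$ to the solution $v$ of $v=P_\Omega[u^k-\beta_kF(v)]$. Its approximate versions take an inexact solution $v^k$, form

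$$(\textbf{Basic equation})\qquad \tilde u^k=P_\Omega[u^k-\beta_kF(v^k)], \tag{1.3}$$

and then make a correction step. The extragradient method [12] and Tseng's method [16] are of this type, as are the projection and contraction methods of He [8] and Sun [15]. He, Liao and Wang [9] treated such methods in one framework, in which (1.3) supplies two correction directions $d_1$ and $d_2$; see also [10, 11, 2]. Our subject is their main convergence result, [9, Theorem 2.1].

The substance of that theorem is a contraction inequality. We know of three earlier approaches to inequalities of this kind.

- **Direct expansion.** In [9] the directions are first shown to be descent directions (Lemmas 2.1 and 2.2), and the squared distance is then expanded for each of them (Propositions 2.1 and 2.2). For $d_2$, cross terms containing the new iterate must be estimated and reassembled into a square. The same computation underlies [9, Theorem 7.1] and [6, Lemma 3.3].
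- **Projection onto a separating half-space** [5, 7]. This accounts for the step along $d_1$. The projected step along $d_2$ is not of that form, since its length is determined by the other direction.
- **The hybrid proximal extragradient framework.** Alves, Monteiro and Svaiter [1, Proposition A.1] view an unprojected step as the minimization of a quadratic function, which they bound below at its minimizer and above at a solution. To bring a projected step into this framework, one first constructs an approximate normal vector and verifies a relative error criterion, as Monteiro and Svaiter [13] do for the extragradient method.

The argument in [1] is the closest to ours, and the use of a quadratic function in this way is credited to it. What we add is to use *two* quadratics, one for each direction, and to observe that the projection equation of the framework says that the second lies above the first on $\Omega$. The second therefore inherits the lower bound of the first, and the computation for the projected step disappears. The final passage from contraction to convergence is the classical Fejér argument, as in [9].

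Our standing assumptions are that the solution set $\Omega^*$ of (1.1) is nonempty and that $\beta_k\ge\beta_L>0$ for all $k$. Monotonicity serves only to construct quadruplets, and it is assumed only in Section 3. Besides (1.2), we need one textbook fact. It is the usual projection inequality, written in three-point form (cf. [4]).

**Lemma 1.1** *Let $C\subset R^n$ be nonempty, closed and convex, and let $Q(w)=\|w-u\|_G^2+2w^Tg+b$, where $u,g\in R^n$ and $b\in R$. The minimizer of $Q$ on $C$ is $p=P_{C,G}[u-G^{-1}g]$, and*

$$\|p-w\|_G^2\le Q(w)-Q(p),\qquad\forall\, w\in C. \tag{1.4}$$

**Proof.** The first assertion holds because $Q(w)$ differs from $\|w-(u-G^{-1}g)\|_G^2$ by a constant. Taylor's formula gives $Q(w)-Q(p)=\nabla Q(p)^T(w-p)+\|w-p\|_G^2$, and the linear term is nonnegative because $p$ minimizes $Q$ on the segment $[p,w]$. □

Section 2 recalls the framework and contains the whole proof of the main theorem. The later sections are supplements: Section 3 specializes the proof to nonlinear monotone problems, Section 4 treats other step lengths and directions, and Section 5 concludes.

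## 2 The unified framework and the primary methods

### 2.1 The unified framework

The next two definitions are those of [9]. The matrix $G$ and a constant $\kappa>0$ are fixed for the whole iteration. When discussing a single step, we drop the index $k$.

**Definition 2.1 (Effective quadruplet)** *Let $(u,v,\tilde u)$ satisfy (1.3). Vectors $d_1,d_2\in R^n$ and numbers $\varphi,\phi$ form an effective quadruplet for this triplet if*

$$\tilde u=P_\Omega\{\tilde u-[d_2-Gd_1]\}, \tag{2.1a}$$

$$(\tilde u-u^*)^Td_2\ge\varphi-(u-\tilde u)^TGd_1,\qquad\forall\, u^*\in\Omega^*, \tag{2.1b}$$

$$2\varphi\ge\|d_1\|_G^2+\phi, \tag{2.1c}$$

$$\phi\ge\kappa\|u-\tilde u\|^2. \tag{2.1d}$$

**Remark 2.1** In [9] the four quantities are functions of $(u,v,\tilde u)$, with $\varphi$ and $\phi$ continuous, and an *accepting rule* for $v$ ensures that (2.1) holds. We use only the validity of (2.1) at the iterates, so every such rule is covered.

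By (1.2), condition (2.1a) means

$$\tilde u\in\Omega,\qquad (w-\tilde u)^T(d_2-Gd_1)\ge0,\qquad\forall\, w\in\Omega. \tag{2.2}$$

**Definition 2.2 (Primary methods)** *A primary step is any of the following:*

$$u^{\rm new}=u-d_1\qquad (G\text{ arbitrary}), \tag{2.3a}$$

$$u^{\rm new}=P_\Omega[u-d_1]\qquad (G=I), \tag{2.3b}$$

$$u^{\rm new}=P_\Omega[u-d_2]\qquad (G=I). \tag{2.3c}$$

### 2.2 The two quadratics and the contraction property

Let $c=\varphi-(u-\tilde u)^TGd_1$ be the right-hand side of (2.1b), and set

$$(\textbf{The quadratics})\qquad
\begin{cases}
Q_1(w)=\|w-u\|_G^2+2(w-\tilde u)^TGd_1+2c,\\[2pt]
Q_2(w)=\|w-u\|_G^2+2(w-\tilde u)^Td_2+2c.
\end{cases} \tag{2.4}$$

**Proposition 2.1** *Under (2.1a)–(2.1c), every primary step satisfies*

$$\|u^{\rm new}-u^*\|_G^2\le\|u-u^*\|_G^2-\phi,\qquad\forall\, u^*\in\Omega^*. \tag{2.5}$$

**Proof.** Inserting the value of $c$ gives

$$Q_1(w)=\|w-u\|_G^2+2(w-u)^TGd_1+2\varphi=\|w-u+d_1\|_G^2+2\varphi-\|d_1\|_G^2. \tag{2.6}$$

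Thus (2.1c), (2.2) and (2.1b) are, in this order, the three inequalities

$$\phi\ \underset{\text{on }R^n}{\le}\ Q_1\ \underset{\text{on }\Omega}{\le}\ Q_2\ \underset{\text{on }\Omega^*}{\le}\ \|\cdot-u\|_G^2. \tag{2.7}$$

By Lemma 1.1, the steps (2.3a), (2.3b) and (2.3c) minimize $Q_1$ on $R^n$, $Q_1$ on $\Omega$ and $Q_2$ on $\Omega$, respectively. If $Q$ is the function minimized, (1.4) and (2.7) give

$$\|u^{\rm new}-u^*\|_G^2\le Q(u^*)-Q(u^{\rm new})\le\|u-u^*\|_G^2-\phi.\qquad\square$$

### 2.3 Convergence of the primary methods

The main theorem of [9] assumes two **additional conditions**:

$$\lim_{k\to\infty}d_1^k=0, \tag{2.8a}$$

$$\lim_{k\to\infty}\{d_2^k-\beta_kF(\tilde u^k)\}=0. \tag{2.8b}$$

**Theorem 2.1** *Let $F$ be continuous, $\Omega^*\neq\emptyset$ and $\beta_k\ge\beta_L>0$. Suppose that, for every $k$, the quadruplet $(d_1^k,d_2^k,\varphi_k,\phi_k)$ is effective for $(u^k,v^k,\tilde u^k)$ and $u^{k+1}$ is obtained by a primary step. If (2.8) holds, then $\{u^k\}$ converges to a solution of $\mathrm{VI}(\Omega,F)$.*

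**Proof.** By (2.5) and (2.1d), $\|u^k-u^*\|_G$ is nonincreasing for every $u^*\in\Omega^*$, and $\sum_k\|u^k-\tilde u^k\|^2<\infty$. Hence, along a subsequence, $u^k$ and $\tilde u^k$ have a common limit $u^\infty$. It lies in $\Omega$ because $\tilde u^k\in\Omega$.

Along this subsequence $(d_2^k-Gd_1^k)/\beta_k\to F(u^\infty)$, by (2.8), the bound $\beta_k\ge\beta_L$ and the continuity of $F$. Dividing (2.2) by $\beta_k$ and passing to the limit shows that $u^\infty\in\Omega^*$. So $\|u^k-u^\infty\|_G$ is nonincreasing. It has a subsequence tending to zero, and therefore $u^k\to u^\infty$. □

**Remark 2.2** This proves [9, Theorem 2.1] in full. The upper bound on $\beta_k$ and the requirement $u^k,v^k\in\Omega$ imposed there were not used. The choice of primary step may also vary with $k$.

## 3 Application to nonlinear monotone VIs

We illustrate the proof with the quadruplet of [9, Section 6]. Let $F$ be monotone on $\Omega$, take $G=I$, fix $\nu\in(0,1)$, and require

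$$(\textbf{Accepting rule})\qquad \beta\|F(v)-F(\tilde u)\|\le\nu\|u-\tilde u\|. \tag{3.1}$$

Put

$$(\textbf{The quadruplet})\qquad
\begin{cases}
d_1=u-\tilde u-\beta(F(v)-F(\tilde u)),\\
d_2=\beta F(\tilde u),\\
\varphi=(u-\tilde u)^Td_1,\\
\phi=(1-\nu^2)\|u-\tilde u\|^2.
\end{cases} \tag{3.2}$$

**Condition (2.1a):** This is (1.3), because $\tilde u-(d_2-d_1)=u-\beta F(v)$.

**Condition (2.1b):** Here $c=0$, and $(\tilde u-u^*)^TF(\tilde u)\ge(\tilde u-u^*)^TF(u^*)\ge0$.

**Condition (2.1c):** By (3.1), $2\varphi-\|d_1\|^2=\|u-\tilde u\|^2-\beta^2\|F(v)-F(\tilde u)\|^2\ge\phi$.

**Condition (2.1d):** Take $\kappa=1-\nu^2$.

**Theorem 3.1** *Under the standing assumptions, let $F$ be monotone on $\Omega$, and let (1.3) and (3.1) hold at every step. Then the primary methods with the quadruplet (3.2) converge to a solution of $\mathrm{VI}(\Omega,F)$.*

**Proof.** Proposition 2.1 gives $u^k-\tilde u^k\to0$. Since $\|d_1^k\|\le(1+\nu)\|u^k-\tilde u^k\|$ and $d_2^k=\beta_kF(\tilde u^k)$, both conditions (2.8) hold, and Theorem 2.1 applies. □

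**Remark 3.1** When $v=u$, minimizing $Q_1$ is Tseng's step, and minimizing $Q_2$ on $\Omega$ is the extragradient step. The proof of Proposition 2.1 is unchanged if $Q_2$ is minimized on the larger set $\{w\mid Q_1(w)\le Q_2(w)\}$. This set is exactly the half-space used in the subgradient extragradient method of Censor, Gibali and Reich [3].

## 4 The general contraction methods

We return to an arbitrary effective quadruplet. For $\alpha\ge0$ and $t\in[0,1]$, let $g_t=(1-t)Gd_1+td_2$ and

$$\bar u(\alpha)=u-\alpha d_1,\qquad u(\alpha,t)=P_{\Omega,G}[u-\alpha G^{-1}g_t]. \tag{4.1}$$

The first point is the *extended* step of [9, Section 11]. For $G=I$, the second is the *general* step of [9, Section 7]. Define

$$q(\alpha)=2\alpha\varphi-\alpha^2\|d_1\|_G^2,\qquad \ell(w)=(w-\tilde u)^T(d_2-Gd_1).$$

Completing the square as in (2.6), we have

$$\begin{aligned}
Q_{\alpha,t}(w)&:=\|w-u\|_G^2+2\alpha\{(w-\tilde u)^Tg_t+c\}\\
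&\phantom{:}=q(\alpha)+\|w-\bar u(\alpha)\|_G^2+2\alpha t\,\ell(w).
\end{aligned} \tag{4.2}$$

By Lemma 1.1, $u(\alpha,t)$ minimizes $Q_{\alpha,t}$ on $\Omega$, and $\bar u(\alpha)$ minimizes $Q_{\alpha,0}$ on $R^n$. The next statement contains [9, Theorem 7.1].

**Theorem 4.1** *Assume (2.1a) and (2.1b), and let $p$ be either point in (4.1). Then*

$$\|p-u^*\|_G^2\le\|u-u^*\|_G^2-q(\alpha)-\|p-\bar u(\alpha)\|_G^2,\qquad\forall\, u^*\in\Omega^*. \tag{4.3}$$

**Proof.** For the extended step take $t=0$. Since $\ell\ge0$ on $\Omega$, (4.2) and (2.1b) give

$$Q_{\alpha,t}(p)\ge q(\alpha)+\|p-\bar u(\alpha)\|_G^2,\qquad Q_{\alpha,t}(u^*)\le Q_{\alpha,1}(u^*)\le\|u-u^*\|_G^2.$$

Now apply (1.4). □

### 4.1 Step lengths and convergence

If $d_1\ne0$, the function $q$ is largest at $\alpha^*=\varphi/\|d_1\|_G^2$, and $\alpha^*\ge\frac12$ by (2.1c) and (2.1d). If $d_1=0$, set $\alpha^*=1$. The following result contains [9, Theorems 7.2 and 11.1].

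**Theorem 4.2** *Under the standing assumptions, suppose that the quadruplet is effective at every step. Fix $\gamma\in(0,2)$, and let $u^{k+1}$ be either point in (4.1), formed at $u^k$ with $\alpha=\gamma\alpha_k^*$ and any $t_k\in[0,1]$. Then*

$$\|u^{k+1}-u^*\|_G^2\le\|u^k-u^*\|_G^2-\frac{\gamma(2-\gamma)}2\,\varphi_k,\qquad\forall\, u^*\in\Omega^*. \tag{4.4}$$

*If (2.8b) also holds, then $\{u^k\}$ converges to a solution of $\mathrm{VI}(\Omega,F)$.*

**Proof.** We always have $\alpha^*\|d_1\|_G^2\le\varphi$ and $\alpha^*\ge\frac12$. Therefore

$$q(\gamma\alpha^*)\ge\gamma(2-\gamma)\alpha^*\varphi\ge\tfrac12\gamma(2-\gamma)\varphi,$$

and (4.4) follows from (4.3). By (2.1c) and (2.1d), $2\varphi_k\ge\|d_1^k\|_G^2+\kappa\|u^k-\tilde u^k\|^2$. Thus (4.4) shows that the distances to each solution are nonincreasing, that $\sum_k\|u^k-\tilde u^k\|^2<\infty$, and that (2.8a) holds. The rest of the proof of Theorem 2.1 applies unchanged. □

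### 4.2 Comparing the directions

For the general step, the only part of the guaranteed progress in (4.3) that depends on $t$ is

$$\varpi(\alpha,t)=\|u(\alpha,t)-\bar u(\alpha)\|_G^2.$$

The exchange argument familiar from penalty methods shows how it grows.

**Theorem 4.3** *For $\alpha\ge0$ and $0\le s<t\le1$,*

$$\varpi(\alpha,t)-\varpi(\alpha,s)\ge\frac{t+s}{t-s}\,\|u(\alpha,t)-u(\alpha,s)\|_G^2. \tag{4.5}$$

**Proof.** Let $\Delta$ be the left-hand side, let $D=\|u(\alpha,t)-u(\alpha,s)\|_G^2$, and put $L=2\alpha\{\ell(u(\alpha,t))-\ell(u(\alpha,s))\}$. Apply (1.4) to $Q_{\alpha,s}$ and to $Q_{\alpha,t}$, each time taking for $w$ the minimizer of the other function. By (4.2),

$$D\le\Delta+sL,\qquad D\le-\Delta-tL.$$

Adding $t$ times the first inequality to $s$ times the second gives $(t+s)D\le(t-s)\Delta$. □

For $G=I$, this contains both assertions of [9, Theorem 7.3], namely the monotonicity of $\varpi$ in $t$ and the case $s=0$ of (4.5). The auxiliary result on projection arcs used there [9, Lemma 1.2] is not needed.

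## 5 Concluding remarks

Conditions (2.1a)–(2.1c) are equivalent to the chain (2.7), and the primary methods minimize its two middle terms. In this form, the only algebraic identity involving the quadruplet that the main theorem requires is the completed square (2.6), and no cross term containing the new iterate has to be estimated. Proposition 2.1 thereby replaces the two lemmas and two propositions of [9, Section 2.2]. The framework and the convergence theorems are due to He, Liao and Wang; the simplification offered here lies in the proof of contraction.

The comparison also explains why a step length computed from $d_1$ can be used along $d_2$. The value $q(\alpha)$ is the minimum of the lower quadratic, so on $\Omega$ it bounds the upper one from below as well.
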